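# Provable Video Disentanglement from a Single Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2025) showed that the distribution of a video determines its static content as a block and its dynamic factors one by one. Their proof imports a spectral theorem for integral operators, differentiates a change-of-variables identity three times, and solves a linear system. We give a short proof that uses two frames and only first derivatives of the map between the two latent representations. The **sufficient change property** supplies a combination of log-likelihood ratios that behaves, near any chosen point, like the square of one true factor. In the learned coordinates this combination is a sum of one-variable functions, and the square of a linear form is such a sum only if the form involves a single variable. We obtain the full conclusion, including that the recovered dynamics do not depend on content, under weaker regularity than the original proof uses.

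## 1 Introduction

A video generator is easy to control when each latent coordinate governs one attribute. Many architectures therefore keep motion and identity in separate codes (Tulyakov et al., 2018). Architecture alone gives no guarantee, because nonlinear mixtures of independent variables are in general unidentifiable (Hyvärinen and Pajunen, 1999).

Shen et al. (2025) provide such a guarantee. Their main result, component-wise identifiability (their Theorem 3.3), builds on a block-wise result (their Theorem 3.2). The block-wise proof invokes a theorem of Fu et al. (2025), which rests on the operator diagonalization of Hu and Schennach (2008). The component-wise proof follows the cross-derivative calculation of Hyvärinen et al. (2019) and Yao et al. (2022).

We prove both theorems without these tools. The central step is that $(\lambda_1v_1+\dots+\lambda_nv_n)^2$ has a cross term unless at most one $\lambda_i$ is nonzero.

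**Key insights and contributions.**

- Block-wise identifiability follows from two frames and Fubini's theorem. The operator assumption is never needed.
- One test function separates a dynamic factor from the others. No second-order chain rule is expanded.
- A quantile argument shows that the identification is the same for every content value. The original definition requires this, but the original proof leaves it open.
- We state the conventions that the original proof uses implicitly. Examples show that the theorems are false if the learned mixing may be non-injective or the change of coordinates discontinuous.

Section 2 sets up the model, and Section 3 states the theorems and sketches the proofs. Section 4 compares them with earlier proofs, and Section 5 concludes. The complete proof is Appendix A.1.

## 2 Problem setup

### 2.1 Generating process

A video $V=(x_1,\dots,x_T)$, $T\ge2$, has style dynamics $s_t\in\mathbb R^n$ and content $c\in\mathbb R^m$. These are $\mathbf z_t^s$ and $\mathbf z^c$ in Shen et al. We write $z_t=(s_t,c)$. The process is

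$$
x_t=g(s_t,c),\qquad s_{t,i}=f_i^s(s_{t-1},\epsilon^s_{t,i}),\qquad c_j=f_j^c(\epsilon_j^c), \tag{1}
$$

with Borel maps and independent noises. As in their analysis, the time lag is one. The content is independent of the style sequence, and the density of $s_t$ given $s_{t-1}=u$ factorizes as $p(s\mid u)=\prod_k p_k(s_k\mid u)$.

A learned model has the same form and dimensions. Its objects carry hats.

### 2.2 Identification of the latent causal process

**Definition 2.1 (Observational Equivalence).** Two models are observationally equivalent if they give $V$ the same law.

**Definition 2.2 (Block-wise Identification).** There are invertible maps $h$ and $H$ such that $z_t=h(\hat z_t)$ and $c=H(\hat c)$.

**Definition 2.3 (Component-wise Identification).** In addition, there are a permutation $\pi$ and invertible maps $\tau_k:\mathbb R\to\mathbb R$ such that $s_{t,k}=\tau_k(\hat s_{t,\pi(k)})$ for every $k$.

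**Illustration.** Here $z_t$ and $\hat z_t$ are the codes that the two models assign to the same frame. Equalities between random variables hold almost surely. For control it matters that $\pi$ and $\tau_k$ do not depend on content, so that one edit means the same thing for every identity.

## 3 Theoretical analysis

### 3.1 Block-wise identification

**Theorem 3.1 (Block-wise Identifiability).** *Suppose two observationally equivalent models of the form (1) each satisfy:*

- *B1 (Positive Density): the latent variables $(s_1,\dots,s_T,c)$ have a positive density;*
- *B3 (Weakly Monotonic): distinct values of $z_t$ give distinct conditional laws of $x_t$.*

*Then block-wise identification holds.*

**Illustration of assumptions.** We keep the labels of Shen et al. They also impose boundedness and continuity conditions on densities, and injectivity of two integral operators (B2). We use none of these. Like them, we apply the model assumptions to the learned model too: they invert $\hat g$ and apply B1 to $\hat z_t$.

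**Proof sketch.** In (1), B3 makes $g$ injective, so we can take $h=g^{-1}\circ\hat g$. The content part of $h$ has the same value on two frames whose styles vary freely. It therefore ignores style.

### 3.2 Component-wise identification

Put $\eta_k=\log p_k(s_k\mid u)$ and

$$
w(s,u)=\Big(\frac{\partial\eta_k}{\partial s_k}\Big)_{k\le n}\oplus\Big(\frac{\partial^2\eta_k}{\partial s_k^2}\Big)_{k\le n}\in\mathbb R^{2n}.
$$

The original proof tacitly treats $h$ as a three times differentiable diffeomorphism, since it takes second derivatives of $\log|\det Dh|$. It also differentiates the learned log-density three times. We replace this convention by a weaker one.

> **(R)** The map $h$ can be chosen to be a homeomorphism, and the learned transition density $\hat p$ is positive and $C^1$.

**Theorem 3.2 (Component-wise Identifiability).** *In the setting of Theorem 3.1, with convention (R), suppose:*

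- *C1 (Smooth and Positive Density): $p(s\mid u)$ is positive and three times differentiable;*
- *C2 (Sufficient Changes): for each $s$, the vectors $\partial w(s,u)/\partial u_l$, with $l\le n$ and $u\in\mathbb R^n$, include $2n$ linearly independent ones;*
- *C3 (Conditional Independence): the learned style sequence is independent of $\hat c$, and $\hat p(\cdot\mid u)$ is a product density.*

*Then component-wise identification holds.*

**Proof sketch.** Call a function *additive* if it is a sum of functions of single coordinates. Fix the content, and let $\phi$ map learned style to true style. A log-likelihood ratio between two histories does not depend on the choice of coordinates, so it is additive in both systems. By C2, some combination of these ratios and a constant equals $(s_k-a_k)^2$ to second order at a given point $a=\phi(b)$. Zooming in at $b$ shows that $v\mapsto(\nabla\phi_k(b)\cdot v)^2$ is additive. Hence $\nabla\phi_k(b)$ has at most one nonzero entry.

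**Illustration of assumptions.** C1–C3 are the original assumptions. In our argument, C2 says that the gradient and the diagonal Hessian of a combination of log-likelihood ratios can be prescribed freely at any one point.

## 4 Relationship to earlier proofs

The shortest earlier route that we know combines an invariance argument for content (von Kügelgen et al., 2021) with the separation argument of Hyvärinen et al. (2019). We keep the first and simplify the second.

| | Shen et al. | Hyvärinen et al. | This paper |
|---|---|---|---|
| Existence of $h$ | Spectral theorem, three frames | Invertible mixing assumed | Read off from B3 |
| Derivatives of $h$ assumed | Three | Two | None |
| Derivatives of $h$ used | Three | Two | One |
| Separation of factors | Expanded cross derivatives, $2n$ equations | Expanded cross derivatives, $2n$ equations | One limit, equation (3) |
| Dependence on content | Left open | No content variable | Excluded |

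The rank condition is the same in spirit in all three proofs. Earlier proofs first expand the cross derivatives, which introduces second derivatives of $h$ as extra unknowns, and then use the rank condition to eliminate them. We use the condition first, to choose a function with a critical point. At a critical point the quadratic term transforms by the Jacobian alone, so the extra unknowns never appear.

If one grants the smoothness that earlier proofs assume, Steps 1 and 3 of Lemma A1 replace their entire separation calculation. Step 2 serves only to remove that smoothness assumption. The remaining lines turn the pointwise statement about the Jacobian into the global statement of Definition 2.3.

## 5 Conclusion

Both identifiability guarantees of Shen et al. follow from elementary facts. Content is constant across frames, likelihood ratios do not depend on coordinates, and a squared linear form in several variables has cross terms. **Limitations.** Like the original theorems, ours concern exact equality of distributions and known latent dimensions. They do not address training or finite samples.

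---

# Appendix

## A Identifiability Theory

### A.1 Proof

Throughout, $y$ denotes a value of the learned style and $r$ a value of the learned content.

**Proof of Theorem 3.1.**

*The whole latent vector.* Given $z_t=z$, the law of $x_t$ is the point mass at $g(z)$. So B3 makes $g$ injective, and likewise $\hat g$. An injective Borel map between Euclidean spaces has a Borel image and a Borel inverse (Kechris, 1995, §15.A).

By observational equivalence, every frame lies almost surely in both images. The sequences $z_t=g^{-1}(x_t)$ and $\hat z_t=\hat g^{-1}(x_t)$ have the laws prescribed by their models. Thus $z_t=h(\hat z_t)$ with $h=g^{-1}\circ\hat g$. By B1, $h$ is a bijection between sets of full Lebesgue measure.

*The content.* Write $h=(h_s,h_c)$. Almost surely,

$$h_c(\hat s_1,\hat c)=c=h_c(\hat s_2,\hat c).$$

By B1, $h_c(y,r)=h_c(y',r)$ for almost every $(y,y',r)$. By Fubini's theorem we can fix one $y'$ for which this holds for almost every $(y,r)$. Then $c=H(\hat c)$ with $H=h_c(y',\cdot)$. Exchanging the two models gives $\hat c=K(c)$, so $H$ and $K$ are mutually inverse on sets of full measure.

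Finally, a bijection between sets of full measure becomes a bijection of the whole space after a change on a null set. Remove from its domain a null set of the cardinality of the continuum, and match the two leftover sets arbitrarily. ∎

**Lemma A1.** *Under the assumptions of Theorem 3.2, let $\phi$ be a homeomorphism of $\mathbb R^n$ such that $(\phi(\hat s_1),\phi(\hat s_2))$ has the law of $(s_1,s_2)$. Then $\phi_k(y)=\tau_k(y_{\pi(k)})$ for a permutation $\pi$ and strictly monotone bijections $\tau_k$.*

**Proof.**

*Step 1: test functions.* The map $\phi$ pushes $\hat p(\cdot\mid u)$ forward to $p(\cdot\mid\phi(u))$ for almost every $u$. Both laws are continuous in $u$ by Scheffé's lemma, so this holds for every $u$. A homeomorphism preserves likelihood ratios, so for all $u,u'$,

$$
\log\frac{p(\phi(y)\mid\phi(u))}{p(\phi(y)\mid\phi(u'))}=\log\frac{\hat p(y\mid u)}{\hat p(y\mid u')}. \tag{2}
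$$

This holds for almost every $y$, and then for every $y$ by continuity.

Let $\mathcal L$ be the linear span of the constants and the functions $\log p(\cdot\mid u)-\log p(\cdot\mid u')$. Each $\psi\in\mathcal L$ is additive and $C^2$. By (2), C3 and (R):

> **(i)** For every $\psi\in\mathcal L$, the function $\psi\circ\phi$ is additive and $C^1$.

Fix $b\in\mathbb R^n$ and put $a=\phi(b)$. The vector $w(a,u)-w(a,u')$ lists the first and pure second derivatives at $a$ of a member of $\mathcal L$. The span of these vectors is closed, so it contains every $\partial w(a,u)/\partial u_l$. By C2 it is all of $\mathbb R^{2n}$. Hence:

> **(ii)** Every additive polynomial of degree at most two is the second-order Taylor polynomial at $a$ of some $\psi\in\mathcal L$.

*Step 2: $\phi$ is $C^1$.* By (ii), choose $\Psi\in\mathcal L^n$ with $D\Psi(a)=I$. It has a local $C^1$ inverse. Since $\phi$ is continuous, $\phi=\Psi^{-1}\circ(\Psi\circ\phi)$ near $b$, and this is $C^1$ by (i).

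*Step 3: the square.* By (ii), choose $\psi\in\mathcal L$ with $\psi(s)=(s_k-a_k)^2+o(|s-a|^2)$. For every $v\in\mathbb R^n$,

$$
\big(\nabla\phi_k(b)\cdot v\big)^2=\lim_{\varepsilon\to0}\frac{\psi(\phi(b+\varepsilon v))}{\varepsilon^2}. \tag{3}
$$

By (i), each quotient is an additive function $Q$ of $v$ with $Q(0)=0$. So it satisfies $Q(e_i+e_j)=Q(e_i)+Q(e_j)$ for $i\ne j$, and so does the limit. For the left side of (3), this identity says

$$\partial_i\phi_k(b)\,\partial_j\phi_k(b)=0.$$

Since $b$ and $k$ were arbitrary, every row of $D\phi$ has at most one nonzero entry at every point.

*Step 4: a single permutation.* The change-of-variables formula for injective $C^1$ maps gives

$$\hat p(y\mid u)=p(\phi(y)\mid\phi(u))\,|\det D\phi(y)|,$$

everywhere by continuity. So $D\phi$ is invertible, and its nonzero entries occupy the positions $(k,\pi(k))$ of a permutation. By continuity $\pi$ is locally constant, hence constant on $\mathbb R^n$. Thus $\phi_k(y)=\tau_k(y_{\pi(k)})$ with $\tau_k'$ nowhere zero. Each $\tau_k$ is onto because $\phi$ is. ∎

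**Proof of Theorem 3.2.** By Theorem 3.1 and continuity, the content parts of $h$ and $h^{-1}$ do not depend on style. Hence $\phi^r=h_s(\cdot,r)$ is a homeomorphism of $\mathbb R^n$ for every $r$.

The variable $\hat c$ is independent of $(\hat s_1,\hat s_2)$ by C3. As a function of $c$, it is also independent of $(s_1,s_2)$. So for bounded continuous $\chi$ and almost every $r$,

$$
\mathbb E\,\chi(\phi^r(\hat s_1),\phi^r(\hat s_2))=\mathbb E[\chi(s_1,s_2)\mid\hat c=r]=\mathbb E\,\chi(s_1,s_2).
$$

The left side is continuous in $r$, so the outer equality holds for every $r$. Lemma A1 therefore applies to each $\phi^r$.

Let $F_k$ and $\hat F_k$ be the distribution functions of $s_{1,k}$ and $\hat s_{1,k}$. They are continuous and strictly increasing by B1. A monotone bijection that carries the law of $\hat s_{1,\pi(k)}$ to the law of $s_{1,k}$ must be

$$F_k^{-1}\circ\hat F_{\pi(k)}\qquad\text{or}\qquad F_k^{-1}\circ(1-\hat F_{\pi(k)}).$$

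So there are at most $2^n n!$ possibilities for $\phi^r$. For each $y$, the continuous map $r\mapsto\phi^r(y)$ takes finitely many values on the connected set $\mathbb R^m$, and is therefore constant. Hence $s_{t,k}=\tau_k(\hat s_{t,\pi(k)})$, with $\pi$ and $\tau_k$ independent of content. ∎

### A.2 Discussion of Assumptions

The proof is now complete. The rest of this appendix only explains why three more permissive readings of the original statements are unavailable.

Example 1 shows that the model assumptions must also apply to the learned model. Example 2 shows that continuity of $h$ cannot simply be dropped.

The third reading concerns noise. The original B3 mentions conditional densities of frames, which might suggest observation noise, although the generating process has none and the original proofs invert $g$. Example 3 shows that with arbitrary observation noise, even the block-wise conclusion is false under B1–B3 and C1–C3. It concerns this list of assumptions only. The theorems of Hu and Schennach (2008) and Fu et al. (2025) carry further hypotheses.

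In the examples we also check the omitted assumption B2. It requires $L_{x_{t+1}\mid z_t}$ and $L_{x_{t-1}\mid x_{t+1}}$ to be injective, where $L_{b\mid a}$ integrates the conditional law of $b$ given $a$ against a bounded integrable function of $a$.

### A.3 Examples

The first two examples share a true model. Take $n=m=1$, $g=\mathrm{id}$, independent standard normal $s_1$ and $c$, and

$$p(\cdot\mid u)=\tfrac12N(0,1)+\tfrac12N(u/2,\,3/4).$$

This chain is stationary, reversible and invariant under $s\mapsto-s$. Assumptions B1, B3, C1 and C3 are clear.

For B2, a function annihilated by the transition operator has integral zero. It is then annihilated by the second Gaussian kernel alone, so it vanishes by Fourier uniqueness. Both operators in B2 are powers of the transition operator, acting on $s$ for fixed $c$.

For C2, put $d=(2u-s)/3$, and let $\sigma(s,u)$ be the posterior weight of the second Gaussian. Up to a term independent of $u$,

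$$w=\sigma\cdot\big(d,\ (1-\sigma)d^2-\tfrac13\big).$$

This curve tends to $0$ as $u\to\infty$, so a linear functional that annihilates $\partial_uw$ vanishes on the curve. After division by $\sigma$, the two entries grow at the rates $u$ and $u^2$. The functional is therefore zero.

**Example 1 (Non-injective learned mixing).** Keep the latent law and set $\hat g(s,c)=(s,\Phi^{-1}(2\Phi(|c|)-1))$ for $c\neq0$, where $\Phi$ is the normal distribution function. The video law is unchanged. But $c$ is an even function of $\hat c$, so no invertible $H$ exists.

**Example 2 (Discontinuous $h$).** Keep the latent law and set $\hat g(s,c)=(\operatorname{sgn}(c)s,c)$, with $\operatorname{sgn}0=1$. The video law is unchanged, and both models satisfy all the assumptions just checked. But $s_t=\operatorname{sgn}(\hat c)\hat s_t$ is not a function of $\hat s_t$.

**Example 3 (Observation noise).** Let $I_\pm$ be the open half circles $\{\pm\cos\theta>0\}$, with probability measures $\mu_\pm=\frac12|\cos\theta|\,1_{I_\pm}\,d\theta$. Since $\mu_+-\mu_-=\frac12\cos\theta\,d\theta$, the two measures agree on every trigonometric polynomial without the frequencies $\pm1$.

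*Construction.* For any $N$, real trigonometric polynomials with all frequencies at least $N$ in absolute value are uniformly dense on any proper closed arc. Indeed, a measure on the arc that annihilates them has finitely many nonzero Fourier coefficients. Its density is then a trigonometric polynomial vanishing off the arc, hence zero.

We can therefore choose nonzero real trigonometric polynomials in the order $\alpha_1,\beta_1,\gamma_1,\alpha_2,\dots$ so that:

- each has all frequencies at least $2M+2$ in absolute value, where $M$ is the maximum of $5$ and all earlier degrees;
- each of the three sequences is dense in $C(J)$ for every proper closed arc $J$. Countably many arcs and target functions suffice for this.

With bars denoting the common means under $\mu_\pm$, set

$$
q(\theta,\theta')=1+\tfrac12\cos(3\theta-5\theta')+\sum_{j\ge1}\varepsilon_j(\alpha_j(\theta)-\bar\alpha_j)(\beta_j(\theta')-\bar\beta_j),
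$$

$$
\kappa(\theta,x)=1+\sum_{j\ge1}\varepsilon_j\gamma_j(\theta)\cos(\pi jx),\qquad x\in[0,1].
$$

Take $\varepsilon_j>0$ so small that both series converge absolutely and uniformly on a complex strip and are small in $C^3$. Then $q$ and $\kappa$ are positive, and $q$ integrates to $1$ against $\mu_\pm$ in either argument.

Model $\pm$ is the stationary chain on $I_\pm$ with transition $q(\theta,\theta')\mu_\pm(d\theta')$ and emission density $\kappa(\theta,\cdot)$. Reparametrize $I_\pm$ so that the style is standard normal. In both models, append an independent standard normal content, observed in each frame with fresh Gaussian noise. Then B1, C1 and C3 hold.

*The video laws agree.* The style observations have density

$$\int\prod_{t<T}q(\theta_t,\theta_{t+1})\prod_{t\le T}\kappa(\theta_t,x_t)\prod_{t\le T}\mu_\pm(d\theta_t).$$

In each $\theta_t$, the integrand expands into products of one factor from each of $\{1,e^{\pm3i\theta},\alpha_j\}$, $\{1,e^{\pm5i\theta},\beta_j\}$ and $\{1,\gamma_j\}$. No such product has frequency $\pm1$. So we may replace $\mu_+$ by $\mu_-$ one variable at a time.

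*B2 holds.* Suppose that integrating $q$ or $\kappa$ in one argument against a finite signed measure gives zero on the range of the other argument. By analyticity and the disjointness of the frequencies, the measure annihilates $1$ and one of the families $\alpha_j$, $\beta_j$, $\gamma_j$, $\cos(\pi jx)$. Hence it is zero. On the style coordinate, the operators in B2 are compositions of these four maps and multiplications by positive functions. On the content coordinate they are injective Gaussian kernels. Injectivity of the product follows one coordinate at a time.

*C2 holds.* The condition is invariant under smooth reparametrization. Without the series, its vectors are $(-15\ell'',75\ell''')$ evaluated at $3\theta-5\theta'$, where $\ell=\log(1+\frac12\cos)$. As $\theta$ ranges over $I_\pm$, the argument covers a full period. Since $\ell''$ is periodic and nonconstant, these vectors span $\mathbb R^2$. By compactness of the circle, this persists for all $\theta'$ under a small $C^3$ perturbation.

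*Identification fails.* The $\gamma_j$ separate points, so $\theta\mapsto\kappa(\theta,\cdot)$ is injective on the whole circle. Thus B3 holds, with bounded continuous densities, and the two models have no emission law in common. An invertible measurable relation $z_t=h(\hat z_t)$ would force their emission laws to match.

## B Related Works

### B.1 Static and Dynamic Disentanglement

Identifying content through its invariance across views is due to von Kügelgen et al. (2021). Simon et al. (2024) carry the idea to video, and Shen et al. (2025) use it as well. Our content step is this argument in measurable form. The description of equivalent injective generators through $g^{-1}\circ\hat g$ is standard; see Xi and Bloem-Reddy (2023). Brehmer et al. (2022) use the rigidity of one-dimensional measure-preserving maps to remove dependence on other variables, as we do in the last step.

### B.2 Nonlinear Independent Component Analysis

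The comparison of log-densities across histories, and the rank condition on $w$, come from Hyvärinen et al. (2019), the closest earlier work. Yao et al. (2022) give the differential form used in C2. Yi et al. (2026) place log-density contrasts in a general framework and, for nonlinear ICA, finish with the argument of Hyvärinen et al. Hyvärinen et al. (2024) give a short Hessian proof for linear ICA.

Several supporting devices are also known. The transformation of a Hessian at a critical point is classical (Milnor, 1963, §2). Sahani (2026) upgrades a latent homeomorphism to a smooth map by the inverse function theorem in a different model, as in our Step 2. The use of connectedness to fix a permutation appears, for example, in Lachapelle et al. (2023). Our contribution is to replace the cross-derivative system by the test function in (3), and to assemble a complete proof of both theorems without operator theory.
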